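\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\let\epsilon\varepsilon

\title[Minimum width when only the biases are trained]{The minimum width of random ReLU networks in which only the biases are trained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to absolute constants, the minimum width at which a deep ReLU network with frozen Gaussian weights and trainable biases approximates all maps $[0,1]^d\to\R^m$. It is $d+m$ in $L^p$. It is $d+m+\min\{d,m\}^{3/2}$ in Sobolev norms, and also for uniform approximation with bounded Lipschitz constants. Moreover, width $O(n^{3/2})$ and polynomial depth suffice to simulate any network of width $n$ to any accuracy, with biases found in polynomial time.
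\end{abstract}

\maketitle

\section{Introduction}

A neural network can be adapted to a new task without touching its weights. Training only the biases is a practical way to fine-tune large models \cite{BRG22}, and it is also a model for how constant inputs reconfigure biological circuits \cite{WPR25}. The basic test of this mechanism is the case in which the weights are random, and so carry no information about the task.

Williams et al.\ \cite{WPR25} proved that networks with one hidden layer, frozen random weights and trainable biases are universal approximators. The width in their theorem depends on the target and grows without bound as the error tends to zero, and they leave open how the width should scale. When all parameters are trained, depth removes this dependence. For $d$ inputs, width $d+1$ is necessary and sufficient for uniform approximation of real functions \cite{HS17}, and for $m$ outputs the minimum width in $L^p([0,1]^d)$ is $\max\{d,m,2\}$ \cite{KMP24}.

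In this work we find the corresponding minimum width for frozen Gaussian weights. The difficulty is that depth now works against us. Long products of random matrices are exponentially ill conditioned, and the only influence of the biases on a Jacobian is to select which neurons are active. We prove the following.
\begin{itemize}
\item A greedy choice of active neurons keeps a $k$-dimensional signal well conditioned at any depth if the width is at least $Ck^{3/2}$. Width $Ck$ already suffices to read or to erase any prescribed direction of the signal, with exponentially small error (Section \ref{sec:tools}).
\item A frozen network of width $Cn^{3/2}$ simulates any ReLU network of width $n$ to accuracy $\epsilon$. Its depth, and the time needed to find its biases, are polynomial in the size of the target and in $\log(1/\epsilon)$ (Theorem \ref{thm:sim}).
\item The minimum width for universality is $\Theta(d+m)$ in $L^p$, and $\Theta(d)$ for uniform approximation of real functions. It is $\Theta(d+m+\min\{d,m\}^{3/2})$ in $W^{1,p}$, and also for uniform approximation with bounded Lipschitz constants (Theorem \ref{thm:main}).
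\end{itemize}

The exponent $3/2$ has no counterpart for trained weights, where width $d+m+1$ suffices in all of these senses. It comes from two competing rates. A random layer of width $w$ degrades the conditioning of a $k$-dimensional signal at rate $k/w$, and the choice of active neurons restores it at rate $1/\sqrt{k}$. Below the threshold no choice of biases avoids the loss: a network that is even roughly equal to the identity has a Lipschitz constant exponential in its depth (Corollary \ref{cor:lower}).

\subsection*{Related work}
Besides \cite{WPR25}, the closest result is due to Giannou, Rajput and Papailiopoulos \cite{GRP23}. They train a bias \emph{and a multiplicative scale} at each neuron, and reproduce a network of width $n$ exactly with width $n^2$, or with smaller width if skip connections are added. We have neither scales nor skip connections. Biases can also imitate the pruning of neurons, which in shallow networks is comparable in power to random features \cite{MYSS20}; see \cite{YS19,FGMN26} for the limitations of those models. For trained weights, the minimum width for approximating a map together with its derivative is studied in \cite{Hwa25}.

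Several of our tools have precedents. Large biases are used to make neurons affine in \cite{GRP23}, and to silence them in \cite{WPR25}. Chen and Ewald \cite{CE24} and Ewald \cite{Ewa25} write each hidden layer as the image, under a cumulative weight matrix, of a point in a fixed space on which ReLU acts by oblique projections. Our frames are cumulative matrices of this kind. We use the fact that such a projection onto a half-space is specified by a hyperplane and a direction, so that the rest of the frame need not be controlled. Computing with registers is standard for narrow networks \cite{Han19,KL20}, and writing weights as sums of geometrically decreasing terms is familiar from lottery tickets \cite{OHR20}.

Finally, our selection rule is a two-choice rule \cite{ABKU99} driven by a spectral potential, in the spirit of \cite{BSS12}. Our lower bound starts from the classical description of the volume growth of Gaussian matrix products by $\chi^2$ variables \cite{New86}.

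\section{Setting and tools for frozen networks}\label{sec:tools}

Let $K=[0,1]^d$ and fix a width $w$. We assume $w\ge m$, since otherwise the image of every network lies in a hyperplane of $\R^m$. Let $W_1\in\R^{w\times d}$ and $W_2,W_3,\ldots\in\R^{w\times w}$ have independent $N(0,2/w)$ entries. The frozen network of depth $L\geq 2$ is
\begin{equation}\label{net}
\begin{aligned}
x^{(0)}&=x\in K,\\
x^{(\ell)}&=\sigma(W_\ell x^{(\ell-1)}+b_\ell),\qquad \ell=1,\ldots,L-1,\\
F(x)&=\text{the first $m$ coordinates of }W_Lx^{(L-1)}+b_L,
\end{aligned}
\end{equation}
where $\sigma(t)=\max\{t,0\}$ acts on each coordinate. Let $\cF_L$ be the random set of maps $F$ obtained as the biases range over $\R^w$, and let $\cF=\bigcup_L\cF_L$. All weights are frozen, including those of the output layer.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\langle A,B\rangle=\tr(A^TB)$, and $A^+$ for the pseudoinverse. The letter $C$ denotes sufficiently large absolute constants, which may change from line to line.

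We will use the following bound \cite[Proposition A.3]{HMT11}. If $\Xi$ is an $s\times k$ matrix of independent standard Gaussians and $s\ge k$, then
\begin{equation}\label{smin}
\PP(\|\Xi^+\|\ge t)\le\Big(\frac{e\sqrt s}{(s-k+1)t}\Big)^{s-k+1},\qquad t>0.
\end{equation}
(It is stated there for $k\ge2$. For $k=1$ it follows from the Chernoff bound for $\chi^2_s$.)

\subsection{Frames}

\begin{defn}
Layer $\ell$ \emph{carries} the continuous signal $z:K\to\R^k$ with \emph{frame} $M\in\R^{w\times k}$ if $M$ is injective and $x^{(\ell)}-Mz(x)$ is constant on $K$.
\end{defn}

In this situation, the argument of neuron $i$ in the next layer is $(W_{\ell+1}Mz)_i$ plus a constant, which its bias sets at will. Since $z$ is bounded, we can turn the neuron \emph{on} (positive argument on all of $K$) or \emph{off} (negative argument on all of $K$). Call a diagonal matrix $\Pi$ with entries in $\{0,1\}$ a \emph{mask}. For any mask, layer $\ell+1$ can thus be made to carry $z$ with frame $\Pi W_{\ell+1}M$, provided this matrix is injective.

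We measure the conditioning of an injective matrix $M$ with $k$ columns by
\begin{equation}
V(M):=\|M\|_F^2+\|M^+\|_F^2=\tr(G+G^{-1})\ge 2k,\qquad G=M^TM.
\end{equation}
Deleting a column does not increase $V$, by eigenvalue interlacing, and for invertible $Y$,
\begin{equation}\label{Vmult}
V(MY)\le\max\{\|Y\|,\|Y^{-1}\|\}^2\,V(M).
\end{equation}
If $W'$ consists of $s\ge k$ prescribed rows of a weight matrix independent of $M$, then for $\delta\in(0,1)$,
\begin{equation}\label{Vstep}
V(W'M)\le4w^2\delta^{-2}V(M)\quad\text{with probability at least }1-2\delta.
\end{equation}
Indeed, $W'M=\sqrt{2/w}\,\Xi G^{1/2}$ with $\Xi$ standard Gaussian. Apply Markov's inequality to $\|W'M\|_F^2$, and \eqref{smin} with $t=e\sqrt w/\delta$.

\subsection{Choosing the active neurons}

For a unit vector $u$ and $\lambda>0$, let $P_{u,\lambda}=I+(\lambda-1)uu^T$ be the dilation by $\lambda$ along $u$. All of our upper bounds rest on the next inequality.

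\begin{lemma}\label{lem:drift}
There are absolute constants $\gamma\in(0,1/4)$ and $C_0$ with the following property. Let $w\ge C_0k$, let $X\in\R^{w\times k}$ be a fixed injective matrix, and let $P=P_{u,\lambda}$ with $|\log\lambda|\le\gamma$. Given a $w\times w$ weight matrix $W$, one can choose a mask $\Pi$, as a function of $X$, $P$ and $W$, such that $\Pi WX$ is almost surely injective and
\begin{equation}\label{drift}
\E\,V(\Pi WXP)\le\Big(1+\frac{C_0k}{w}-\frac{\gamma}{\sqrt k}\Big)V(X)+\sqrt k.
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
G=(XP)^TXP,\qquad V=V(XP),\qquad B=G-G^{-1},\qquad\Phi=\|G+G^{-1}\|_F.
\]
The rows of $WXP$ are $\sqrt{2/w}\,(G^{1/2}\xi_i)^T$, with independent standard Gaussian vectors $\xi_i\in\R^k$. Let $h=\lfloor w/2\rfloor$ and $\theta=\lfloor\theta_0h\rfloor/h$, where the absolute constant $\theta_0\le1/4$ is chosen below. For $C_0$ large, $\theta_0/2\le\theta\le\theta_0$.

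We keep one neuron from each pair $\{2i-1,2i\}$, $i\le h$, and no others. In the first $\theta h$ pairs we keep the neuron with the smaller value of $\xi^TB\xi$. In the remaining pairs, and in case of a tie, we keep the first neuron. Let $y_1,\ldots,y_h$ be the vectors $\xi$ that are kept, which are independent, and let $H=h^{-1}\sum_iy_iy_i^T$. The Gram matrix of $\Pi WXP$ is $(2h/w)\,G^{1/2}HG^{1/2}$. Hence $V(\Pi WXP)\le(1+2/w)\Psi$, where
\begin{equation}\label{Psi}
\Psi:=\langle G,H\rangle+\langle G^{-1},H^{-1}\rangle
=V+\langle B,H-I\rangle+\langle G^{-1},H+H^{-1}-2I\rangle.
\end{equation}

We first compute the effect of the selection. Write $\E H=I+\theta\Delta$, with $\Delta=\E\,y_1y_1^T-I$. The vectors $\zeta=(\xi_1-\xi_2)/\sqrt2$ and $\zeta'=(\xi_1+\xi_2)/\sqrt2$ are independent standard Gaussians, and for every symmetric $Y$,
\[
y_1^TYy_1=\tfrac12(\xi_1^TY\xi_1+\xi_2^TY\xi_2)\pm\zeta^TY\zeta',
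\]
with the sign determined by the neuron that is kept. Thus $|\langle Y,\Delta\rangle|\le\E|\zeta^TY\zeta'|\le\|Y\|_F$. For $Y=B$, the last term above equals $-|\zeta^TB\zeta'|$. Therefore
\begin{equation}\label{Delta}
\|\Delta\|_F\le1,\qquad
\langle B,\Delta\rangle=-\sqrt{2/\pi}\;\E|B\zeta'|\le-\tfrac2\pi\|B\|_F.
\end{equation}
The last step is Jensen's inequality, applied to the vector of absolute values of the coordinates of $B\zeta'$ in an eigenbasis of $B$.

Next we bound the fluctuation $Z=H-\E H$. With constants that do not depend on $\theta_0$,
\begin{equation}\label{moments}
\E\|H^{-1}\|^2\le C,\qquad\E\|Z\|^4\le C(k/w)^2.
\end{equation}
For the first bound, the pairs without selection give $H\succeq\Xi^T\Xi/h$, where $\Xi$ is a standard Gaussian $s\times k$ matrix with $s\ge h/2\ge2k+10$. Integrating \eqref{smin} gives $\E\|\Xi^+\|^4\le C/s^2$. This also proves injectivity. For the second bound, if $e$ is a unit vector then $(e^Ty_i)^2\le(e^T\xi_{2i-1})^2+(e^T\xi_{2i})^2$ is uniformly subexponential. Bernstein's inequality and a union bound over a $1/4$-net of the sphere of size $9^k$, as in \cite[Section 4.6]{Ver18}, give
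\[
\PP\Big(\|Z\|\ge C\sqrt{(k+t)/h}+C(k+t)/h\Big)\le2e^{-t},
\]
and we integrate in $t$.

Now
\[
H+H^{-1}-2I=(H-I)H^{-1}(H-I)\preceq2\|H^{-1}\|\,(Z^2+\theta^2\Delta^2).
\]
Moreover $\langle G^{-1},Z^2\rangle\le V\|Z\|^2$ and $\langle G^{-1},\Delta^2\rangle\le\|G^{-1}\|\le\Phi$. By \eqref{Psi}, \eqref{Delta}, \eqref{moments} and the Cauchy--Schwarz inequality,
\[
\E\Psi\le V-\tfrac2\pi\theta\|B\|_F+C_1\theta^2\Phi+C_1\tfrac kwV,
\]
where $C_1$ does not depend on $\theta_0$. Choose $\theta_0$ so that $C_1\theta_0\le2/\pi-1/2$, and set $\gamma=\theta_0/16$. Since $\|B\|_F^2=\Phi^2-4k$, we have $\|B\|_F\ge\Phi-2\sqrt k$, and we obtain
\begin{equation}\label{predrift}
\E\,V(\Pi WXP)\le V+C\tfrac kwV-4\gamma\Phi+\sqrt k.
\end{equation}

It remains to pay for the dilation. As $\lambda^{\pm2}-1\ge-2\gamma$,
\[
V(X)=V+(\lambda^{-2}-1)u^TGu+(\lambda^2-1)u^TG^{-1}u\ge V-2\gamma\Phi.
\]
Also $\Phi\ge V/\sqrt k$, and $V(X)/2\le V\le2V(X)$ by \eqref{Vmult}. Substituting these bounds in \eqref{predrift} gives \eqref{drift}.
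\end{proof}

\begin{coro}\label{cor:track}
Suppose a layer carries a $k$-dimensional signal with frame $M_0$, determined by the weights up to that layer, and condition on those weights. Let $P$ be as in Lemma \ref{lem:drift}. Masks can be chosen one layer at a time so that the subsequent layers carry the same signal with frames $M_1,M_2,\ldots$, and:
\begin{enumerate}
\item[(a)] if $w\ge Ck$, then $\E\,V(M_tP^t)\le Ce^{\gamma t/2}V(M_0)$;
\item[(b)] if $w\ge Ck^{3/2}$ and $P=I$, then $\E\,V(M_t)\le e^{-\gamma t/(2\sqrt k)}V(M_0)+2k/\gamma$.
\end{enumerate}
\end{coro}

\begin{proof}
Apply Lemma \ref{lem:drift} successively to $X=M_tP^t$. In case (a), the factor in \eqref{drift} is at most $e^{\gamma/4}$ and $\sqrt k\le V(M_0)$, so the expectation is at most $(1+t)e^{\gamma t/4}V(M_0)$. In case (b), the factor is at most $1-\gamma/(2\sqrt k)$, and we sum a geometric series.
\end{proof}

\subsection{Running programs}

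In Corollary \ref{cor:track}(a) the frame may degenerate, but one direction of our choice is dilated faster than it does so. This is enough to compute.

\begin{defn}
An \emph{instruction} is a map of one of the forms
\begin{align*}
\text{append:}\quad&\R^j\to\R^{j+1},& z&\mapsto\big(z,\sigma(a^Tz+b)\big),\\
\text{merge:}\quad&\R^{j+1}\to\R^j,& (z,y)&\mapsto z+yv,
\end{align*}
where $j\ge1$. We call $a$ or $v\in\R^j$ its \emph{vector}, and $b\in\R$ its \emph{threshold}. A merge with $v=0$ deletes a coordinate. A \emph{program} applies a sequence of instructions to $x\in K$, with permutations of the coordinates allowed in between. Its \emph{size} is the largest number of coordinates at any time. An \emph{$\eta$-perturbation} changes each vector by at most $\eta$ and keeps the thresholds.
\end{defn}

A permutation only reorders the columns of the frame, and uses no layers.

\begin{lemma}\label{lem:instr}
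Consider an instruction as above whose vector has norm at most $R$, where $R\ge1$, and let $w\ge Cj$. Suppose a layer carries its input with a frame $M_0$, independent of the later weights, with $V(M_0)\le U$. For $\eta,\delta\in(0,1)$, put $\Omega=2wUR/(\eta\delta)$ and $t=\lceil C\log\Omega\rceil$.

With probability at least $1-\delta$, the biases of the next $t+1$ layers can be chosen so that the last of them carries the output of an $\eta$-perturbation of the instruction, with a frame $M'$ satisfying $V(M')\le\Omega^C$. The event, the perturbed vector and $M'$ depend neither on the signal nor on the threshold.
\end{lemma}

\begin{proof}
Let $\delta'=\delta/5$, $\Lambda=e^{\gamma t}$ and $S=P_{u,\Lambda}$, for a unit vector $u$ specified below. We apply Corollary \ref{cor:track}(a) for $t$ layers with $\lambda=e^{\pm\gamma}$. With probability at least $1-\delta'$, the matrix $X=M_tS^{\pm1}$ satisfies
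\[
V(X)\le U':=C\Lambda^{1/2}U/\delta'.
\]
Then $V(M_t)\le\Omega^C$ by \eqref{Vmult}. Let $G=X^TX$, and let $W$ be the next weight matrix.

If $s$ is a centered Gaussian vector with covariance $G$ or $G^{-1}$, then $|s|\le\sqrt{U'}/\delta'$ and $|u^Ts|\ge\delta'/\sqrt{U'}$ with probability at least $1-2\delta'$. In that case
\begin{equation}\label{align}
Ss=\mu\hat u,\qquad\mu=\Lambda\,u^Ts,\qquad|\hat u-u|\le\frac{U'}{\Lambda\delta'^2}\le\frac{\eta}{8R^2},
\end{equation}
by the choice of $t$, and $|\mu|^{\pm1}\le\Omega^C$.

\emph{Append.} After moving $a$ by at most $\eta/2$, we may assume $\eta/2\le|a|\le R$. Take $u=a/|a|$ and $\lambda=e^{-\gamma}$, so that $M_t=XS$. The first row of $WM_t$ is $\sqrt{2/w}\,(Ss)^T$, where $s$ has covariance $G$. By \eqref{align}, this row equals $\nu\hat a^T$, with $\hat a=|a|\hat u$, $|\hat a-a|\le\eta/2$ and $|\nu|^{\pm1}\le\Omega^C$.

Choose the bias of the first neuron so that its argument is $\nu(\hat a^Tz+b)$, and turn all other neurons on. Let $y=\sigma(\hat a^Tz+b)$, and let $\chi=1$ if $\nu<0$ and $\chi=0$ otherwise. Since $\sigma(-p)=\sigma(p)-p$, the first neuron outputs $|\nu|\big(y-\chi(\hat a^Tz+b)\big)$. If $W'$ denotes the last $w-1$ rows of $W$, the layer therefore carries $(z,y)$ with frame
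\[
M'=\begin{pmatrix}0&|\nu|\\W'M_t&0\end{pmatrix}\begin{pmatrix}I&0\\-\chi\hat a^T&1\end{pmatrix}.
\]
By \eqref{Vstep} and \eqref{Vmult}, $V(M')\le\Omega^C$ outside a further event of probability $2\delta'$.

\emph{Merge.} Let $\rho=\sqrt{1+|v|^2}$, $u=(-v,1)/\rho$ and $\lambda=e^\gamma$, so that $M_t=XS^{-1}$. Turn the first $j$ neurons on and the others off, and let $W'$ be the first $j$ rows of $W$. We have $W'X=\sqrt{2/w}\,\Xi G^{1/2}$, where $\Xi$ is a standard Gaussian $j\times(j+1)$ matrix, whose kernel is a uniformly distributed line. Hence $\ker(W'M_t)$ has the law of the line spanned by $Ss$, where $s$ has covariance $G^{-1}$.

By \eqref{align}, with probability at least $1-2\delta'$ this kernel is spanned by a vector $\rho\hat u=(-v+e,1+e_0)$ with $|(e,e_0)|\le\eta/(4\rho)$. It is then spanned by $(-\hat v,1)$, where
\[
\hat v=\frac{v-e}{1+e_0},\qquad|\hat v-v|=\frac{|e+e_0v|}{1+e_0}\le\eta.
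\]
Let $A$ be $W'M_t$ with its last column deleted. Since $(z,y)=(z+y\hat v,0)+y(-\hat v,1)$, we get $W'M_t(z,y)=A(z+y\hat v)$. We take $M'$ to be $A$ padded with zero rows. Applying \eqref{Vstep} to $M_t$ with its last column deleted gives $V(M')\le\Omega^C$, outside a further event of probability $2\delta'$.

In both cases the total failure probability is at most $5\delta'$. The signal and the threshold affected only the values of the biases.
\end{proof}

\begin{prop}\label{prop:program}
Consider a program of size $k$ with $N\ge1$ instructions, whose vectors have norm at most $R$, where $R\ge1$. Let $w\ge Ck$ and $\eta,\delta\in(0,1)$. There are deterministic $T$ and $U$ such that, with probability at least $1-\delta$, layer $T$ can be made to carry the output of an $\eta$-perturbation of the program, with a frame $M$ satisfying $V(M)\le U$. The event, the perturbed vectors and $M$ are determined by $W_1,\ldots,W_T$, and are the same for all choices of thresholds.

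If $w\ge Ck^{3/2}$, one can take
\begin{equation}\label{TU}
T\le CN\sqrt k\,\log\frac{wNR}{\eta\delta},\qquad U=Cw^3N^2/\delta^2.
\end{equation}
\end{prop}

\begin{proof}
Let $\delta'=\delta/(2N+2)$ and turn on the whole first layer. It carries $x$ with frame $W_1$, and \eqref{Vstep} with $M=I_d$ gives $V(W_1)\le U_0:=Cw^3N^2/\delta^2$ with probability at least $1-2\delta'$. Now apply Lemma \ref{lem:instr} to each instruction in turn, with failure probability $\delta'$, using the bound on $V$ from the previous step. This proves the first claim.

If $w\ge Ck^{3/2}$, let $\Omega=2wU_0R/(\eta\delta')$, and follow each instruction by $\lceil C\sqrt k\log\Omega\rceil$ layers chosen as in Corollary \ref{cor:track}(b). These reduce the expectation of $V$ from $\Omega^C$ to at most $1+2k/\gamma$. By Markov's inequality, $V\le U_0$ again holds with probability at least $1-\delta'$. The same $\Omega$ thus serves for every instruction, and \eqref{TU} follows.
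\end{proof}

The output of a program is carried by a frame that we do not prescribe, and it has to be read out through frozen weights. If the depth is unrestricted, we can wait for suitable weights. Below, a \emph{ReLU network} is a map of the form \eqref{net} with arbitrary weight matrices and layer dimensions.

\begin{lemma}\label{lem:wait}
Suppose layer $T$ carries $z:K\to\R^j$ with a frame determined by $W_1,\ldots,W_T$, and that $w\ge Cj^{3/2}$. Let $g:\R^j\to\R^m$ be a ReLU network of width at most $w$, and let $\eta>0$. Almost surely, $\cF$ contains $\hat g\circ z$ for some network $\hat g$ that has the biases of $g$ and weight matrices within $\eta$ of those of $g$.
\end{lemma}

\begin{proof}
Let $A_1,\ldots,A_D$ be the weight matrices of $g$. Condition on $W_1,\ldots,W_T$, and define $M_t$ for all $t$ by Corollary \ref{cor:track}(b). By Fatou's lemma, $\liminf_iV(M_{iD})<\infty$ almost surely. Let $E_i$ be the event that the upper left blocks of
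\[
W_{T+iD+1}M_{iD},\quad W_{T+iD+2},\quad\ldots,\quad W_{T+iD+D}
\]
are within $\eta$ of $A_1,\ldots,A_D$, respectively. It is determined by the first $T+(i+1)D$ layers. Its conditional probability given the first $T+iD$ layers is a positive continuous function of $M_{iD}$, and so is bounded below on each compact set $\{V\le U\}$. The sum of these conditional probabilities is therefore almost surely infinite. By L\'evy's conditional Borel--Cantelli lemma, some $E_i$ occurs.

Use the masks up to layer $T+iD$. In the next $D$ layers, turn off the neurons outside the blocks and give the others the biases of $g$, correcting the first of these layers for the constant $x^{(T+iD)}-M_{iD}z$.
\end{proof}

\section{Application to universal approximation}\label{sec:main}

We begin with simulation at a prescribed depth. Here we cannot wait for good output weights. Instead, we use the fact that thresholds can be chosen after the last frame is known.

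\begin{thm}\label{thm:sim}
Let $g:\R^d\to\R^m$ be a ReLU network of depth $D$ whose layer dimensions, including $d$ and $m$, are at most $n$. Suppose its weight matrices have operator norm at most $R$ and its bias vectors have norm at most $R$, where $R\ge1$. Let $\epsilon,\delta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] If $w\ge C(n+m^{3/2})$, there is $L_0$ such that for each $L\ge L_0$, with probability at least $1-\delta$, some $F\in\cF_L$ satisfies $\sup_K|F-g|\le\epsilon$.
\item[(b)] If $w\ge Cn^{3/2}$, one can take
\[
L_0=C\sqrt n\,(nD+m^2\cL)\,\cL,\qquad\cL=\log\frac{wDR^D}{\epsilon\delta},
\]
and the biases can be computed with a number of arithmetic operations and square roots that is polynomial in $w$ and $L$.
\end{enumerate}
\end{thm}

\begin{proof}
On $K$, the output of every layer of $g$ has norm at most $\rho=R^D(n+D)$. Hence $\tilde g=g+\rho\mathbf1$ takes values in $[0,2\rho]^m$, and we may regard its last layer as a ReLU layer too. Let $\kappa=C(w/\delta)^{3/2}$, and let $q$ be the least integer with $2^q\ge4\kappa n^2\rho/\epsilon$. Then $q\le C\cL$.

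The program has $D+1$ blocks. Each of the first $D$ blocks appends the neurons of one layer of $\tilde g$ and deletes the previous layer. The last block appends $m$ zero coordinates $y_1,\ldots,y_m$, using $a=0$ and $b=-1$. Then, for all $i,j\le m$, all integers $|t|\le q$ and both signs, it appends $\sigma(\tilde g_j+b)$ and merges it into $y_i$ with coefficient $\pm2^t$. At the end it deletes $\tilde g$.

Each of these last thresholds is a switch: $b=0$ gives $\tilde g_j$, and $b=-2\rho$ gives $0$. By setting the switches, the output can be made $\Theta\tilde g$ for any matrix $\Theta$ whose entries are multiples of $2^{-q}$ in $[-2^q,2^q]$. The program has size at most $2n+1$, its vectors have norm at most $2^q$, and it has $N\le C(nD+m^2\cL)$ instructions.

We next bound the effect of a perturbation, uniformly over the switches. Each of the first $D$ blocks is $R$-Lipschitz, and any run of consecutive instructions inside one of them is $(1+R)$-Lipschitz. A run inside the last block is a coordinate projection plus at most $N$ terms that are $2^q$-Lipschitz. It follows that
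\[
\Lambda=8R^2n\rho N2^q
\]
bounds the Lipschitz constant of every run of the program. It also bounds the norm on $K$ of the signal $z_i$ after $i$ instructions. Let $\hat z_i$ be the corresponding signal for an $\eta$-perturbation. A perturbed instruction differs from the exact one by at most $\eta|z|$ at $z$, so replacing the instructions one at a time gives
\[
|\hat z_i-z_i|\le\Lambda\eta\sum_{j<i}|\hat z_j|.
\]
Take $\eta=\epsilon/(4\kappa N\Lambda^2)$. By induction, $|\hat z_i|\le2\Lambda$ and $|\hat z_i-z_i|\le2N\Lambda^2\eta=\epsilon/(2\kappa)$ for all $i$. Note that $\log(1/\eta)\le C\cL$.

Apply Proposition \ref{prop:program} with failure probability $\delta/4$, and let $L\ge L_0:=T+C\sqrt m\log U$. The signal at layer $T$ has $m$ coordinates, so Corollary \ref{cor:track}(b) carries it to layer $L-1$, with a frame satisfying $V\le Cm/\delta$ except with probability $\delta/4$. The output of the network is then $B\hat z_N$ plus a constant of our choice, where $B$ is an $m\times m$ matrix. By \eqref{Vstep}, $V(B)\le\kappa^2$ except with probability $\delta/2$, and then $\|B\|,\|B^{-1}\|\le\kappa$.

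The matrix $B$ does not depend on the switches. We may therefore set them now, so that $\Theta$ is $B^{-1}$ with its entries rounded toward zero. With $F=B\hat z_N-\rho\mathbf1$,
\[
|F-g|\le\|B\|\,|\hat z_N-\Theta\tilde g|+\|B\|\,\|\Theta-B^{-1}\|\,|\tilde g|\le\frac\epsilon2+\kappa\cdot m2^{-q}\cdot2\rho n\le\epsilon.
\]
This proves (a), and \eqref{TU} gives the depth in (b).

For the running time, the rule of Lemma \ref{lem:drift} compares the values of $p^T(I-G^{-2})p$ on pairs of rows $p^T$ of $WXP$. One forward pass of matrix operations thus finds all masks, frames and perturbed vectors, and then $\Theta$. A second pass finds the biases, using the bound $|\hat z_i|\le2\Lambda$ to turn neurons on or off.
\end{proof}

\begin{remark}
Discretizing the parameters gives an $\epsilon$-net of the targets in Theorem \ref{thm:sim} of cardinality $\exp(Cn^2D\cL)$. Since $\delta$ enters (b) through its logarithm, a union bound shows that one frozen network of width $Cn^{3/2}$ and polynomial depth approximates all of these targets within $2\epsilon$.
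\end{remark}

We now show that the exponent $3/2$ cannot be lowered. An \emph{activation pattern} of \eqref{net} is a sequence of masks $\Pi_1,\ldots,\Pi_{L-1}$. For any biases, the set of inputs at which exactly the neurons of a given pattern have positive argument is convex, and $F$ is affine on it. For $k\le\min\{d,m\}$, the derivative of the first $k$ outputs of this affine map with respect to the first $k$ inputs is
\begin{equation}\label{J}
J=\text{the upper left $k\times k$ block of }W_L\Pi_{L-1}W_{L-1}\cdots\Pi_1W_1.
\end{equation}

\begin{prop}\label{prop:degenerate}
Let $k\le\min\{d,m\}$ be even, and suppose $w^2\le k^3/128$. With probability at least $1-(2/e)^{wL}$, every activation pattern of depth $L$ satisfies
\begin{equation}\label{degenerate}
|\det J|^{1/k}\le e^{-kL/(32w)}\,\|J\|.
\end{equation}
\end{prop}

\begin{proof}
Write $k=2q$ and fix a pattern. Let $s_\ell$ be the rank of $\Pi_\ell$, and put $s_0=s_L=k$. If some $s_\ell<k$, then $\det J=0$. Otherwise $k\le s_\ell\le w$ for all $\ell$. Since \eqref{degenerate} is invariant under scaling, we may take $J=\Xi_L\cdots\Xi_1$, with independent standard Gaussian $s_\ell\times s_{\ell-1}$ matrices $\Xi_\ell$.

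Starting from $Q_0=I$, form the QR decompositions $\Xi_\ell Q_{\ell-1}=Q_\ell R_\ell$. The matrix $\Xi_\ell Q_{\ell-1}$ is a standard Gaussian $s_\ell\times k$ matrix independent of the preceding ones. By Gram--Schmidt, the variables $(R_\ell)_{ii}^2$ are independent, with laws $\chi^2_{s_\ell-i+1}$. Let $r_i=\prod_\ell(R_\ell)_{ii}>0$. Since $J=Q_LR_L\cdots R_1$, we have $r_i\le\|J\|$ and $|\det J|=\prod_ir_i$. Hence
\begin{equation}\label{Z}
Z:=\prod_{i=1}^q\frac{r_{q+i}^2}{r_i^2}=\frac{(\det J)^2}{\prod_{i\le q}r_i^4}\ge\bigg(\frac{|\det J|^{1/k}}{\|J\|}\bigg)^{4q}.
\end{equation}

The variable $Z$ is a product of $qL$ independent ratios $\chi^2_{\nu-q}/\chi^2_\nu$, with $q<\nu\le w$. Put $t=q/4$ and $y=\nu/2-t$. The formula $\E(\chi^2_\nu)^s=2^s\,\Gamma(\nu/2+s)/\Gamma(\nu/2)$, valid for $s>-\nu/2$, gives
\[
\E\bigg(\frac{\chi^2_{\nu-q}}{\chi^2_\nu}\bigg)^t=\frac{\Gamma(y)^2}{\Gamma(y-t)\,\Gamma(y+t)}\le e^{-2t^2/w}=e^{-q^2/(8w)},
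\]
because $(\log\Gamma)''(x)\ge1/x\ge2/w$ on $(0,w/2]$. Thus $\E Z^{q/4}\le e^{-q^3L/(8w)}$.

If \eqref{degenerate} fails, then \eqref{Z} gives $Z^{q/4}>e^{-q^3L/(16w)}$. By Markov's inequality, this has probability at most $e^{-q^3L/(16w)}\le e^{-wL}$. There are fewer than $2^{wL}$ patterns.
\end{proof}

\begin{coro}\label{cor:lower}
Under the assumptions of Proposition \ref{prop:degenerate}, the following hold almost surely.
\begin{enumerate}
\item[(a)] For all large $L$, every $F\in\cF_L$ with $|F_i(x)-x_i|\le1/4$ for all $x\in K$ and $i\le k$ has Lipschitz constant at least $\frac12e^{kL/(32w)}$.
\item[(b)] The map $f(x)=(x_1+x_1^2/10,x_2,\ldots,x_k,0,\ldots,0)$ is not a uniform limit of elements of $\cF$ with bounded Lipschitz constants, and it is not in the closure of $\cF$ in $W^{1,1}$.
\end{enumerate}
\end{coro}

\begin{proof}
By the Borel--Cantelli lemma, almost surely \eqref{degenerate} holds for all large $L$ and all patterns.

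For (a), let $\bar F:[0,1]^k\to\R^k$ consist of the first $k$ outputs of $F$, with the remaining inputs set to zero. For $y\in[1/4,3/4]^k$, the map $x\mapsto y+x-\bar F(x)$ sends the cube to itself, so it has a fixed point by Brouwer's theorem. The image of $\bar F$ therefore has volume at least $2^{-k}$. Some affine piece of $\bar F$ of positive volume must have $|\det J|\ge2^{-k}$, and \eqref{degenerate} bounds $\|J\|$ from below.

For (b), suppose that a sequence in $\cF$ with bounded Lipschitz constants tends to $f$ uniformly. By (a) its depths are bounded, and so are its numbers of affine pieces along the $x_1$-axis. Such a sequence cannot converge uniformly to a parabola.

Suppose instead that a sequence in $\cF$ tends to $f$ in $W^{1,1}$. The upper left block of $\nabla f$ is within $1/5$ of $I$. All late terms of the sequence therefore have a pattern with $\|J-I\|\le1/2$, and hence with $|\det J|^{1/k}\ge\|J\|/3$. By \eqref{degenerate} the depths are again bounded. Then \eqref{J} shows that the derivatives $\partial_1F_1$ take their values in one finite set, almost everywhere. They cannot converge to $1+x_1/5$ in $L^1$.
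\end{proof}

We can now determine the minimum width.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $d,m\ge1$, each of the following properties holds almost surely if $w\ge Cw_*$, and fails almost surely if $w\le cw_*$.
\begin{enumerate}
\item[(i)] For a given $p\in[1,\infty)$, the set $\cF$ is dense in $L^p(K,\R^m)$. Here $w_*=d+m$.
\item[(ii)] For a given $p\in[1,\infty]$, the closure of $\cF$ in $W^{1,p}(K,\R^m)$ contains every $C^1$ map. Here $w_*=d+m+\min\{d,m\}^{3/2}$.
\item[(iii)] Every Lipschitz map $K\to\R^m$ is the uniform limit of a sequence in $\cF$ with bounded Lipschitz constants. Here $w_*=d+m+\min\{d,m\}^{3/2}$.
\end{enumerate}
In particular, the minimum width for density in $C(K,\R)$ is $\Theta(d)$.
\end{thm}

\begin{proof}
Write $r=\min\{d,m\}$. We start with the lower bounds, for which we take $c=1/64$. Each property implies density in $L^1$, and so does density in $C(K,\R^m)$. For $w<\max\{d,m\}$ this fails even with trained weights \cite{Cai23,KMP24}, which settles (i). If $\max\{d,m\}\le w\le c(d+m+r^{3/2})$, then $w\le2cr^{3/2}$. Hence $r\ge2$, and $k=2\lfloor r/2\rfloor\ge r/2$ satisfies $w^2\le k^3/128$. Corollary \ref{cor:lower}(b) shows that (ii) and (iii) fail.

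For the upper bounds, we first prove (ii) with $p=\infty$. This implies (ii) for every $p$, as well as density in $C(K,\R^m)$. It also implies (iii), by extending and mollifying a Lipschitz target. By separability, it suffices to treat one $f\in C^1$ and one $\epsilon>0$.

Polynomials are dense in $C^1(K)$, and they are linear combinations of powers of linear forms. Thus $f$ is approximated in $C^1$ by a finite sum of smooth ridge functions. Replace each profile by a fine piecewise linear interpolant on a slightly larger interval, written as a constant plus ReLUs with distinct knots. Writing constants as multiples of $\sigma(1)$, we obtain
\[
g(x)=\sum_iv_i\,\sigma(a_i^Tx+b_i)
\]
with the following property.
\begin{itemize}
\item[$(*)$] For every $x\in K$, we have $|g(x)-f(x)|<\epsilon$, and the Jacobian given by the chain rule is at distance less than $\epsilon$ from $\nabla f(x)$, whichever of the slopes $0$ and $1$ is assigned to each ReLU whose argument vanishes at $x$.
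\end{itemize}
Indeed, such an assignment selects a one-sided derivative of each interpolant.

The map $g$ is computed by a program of size $d+m+1$: append $m$ zero coordinates with $a=0$ and $b=-1$, append each ReLU and merge it into these coordinates, and delete $x$. It is also computed on $K$ by a ReLU network of width $d+m+1$, which passes $x$ and the partial sums through neurons that are on. In both cases the additional ReLUs have nonvanishing arguments, so $(*)$ still holds.

Property $(*)$ persists under small perturbations of the vectors or weights. Otherwise there would be perturbations tending to zero and points tending to some $x\in K$ at which it fails, all with the same assignment of slopes. By continuity, this assignment is allowed for $g$ at $x$, which contradicts $(*)$. Hence all sufficiently small perturbations are within $2\epsilon$ of $f$ in $W^{1,\infty}$.

If $d<m$, turn on the first layer, and apply Lemma \ref{lem:wait} with $z=x$ and the network for $g$. This needs width $C(m+d^{3/2})$. If $m\le d$, run the program for $g$ by Proposition \ref{prop:program}, and then apply Lemma \ref{lem:wait} to the identity of $\R^m$, regarded as a network with a single affine layer. This needs width $C(d+m^{3/2})$. In either case, for $\eta$ small and any $\delta>0$, the set $\cF$ contains a map within $3\epsilon$ of $f$ with probability at least $1-\delta$. As $\delta$ is arbitrary, this holds almost surely.

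For (i), it suffices to treat one continuous $f$. Choose finitely many disjoint closed cubes that cover $K$ up to small measure, such that $f$ is close to one of its values $y_i$ on the $i$th cube. Let $\varphi:K\to\R$ be smooth and equal to $i$ on the $i$th cube. Let $g:\R\to\R^m$ be piecewise linear, with $g(i)=y_i$ and $|g|\le\sup|f|$. Then $g\circ\varphi$ is as close to $f$ in $L^p$ as we wish.

As above, $\varphi$ is uniformly approximated by programs of size $d+2$, and $g$ is computed on a neighborhood of $\varphi(K)$ by a ReLU network of width $m+2$. Proposition \ref{prop:program}, followed by Lemma \ref{lem:wait} with $j=1$, shows that $g\circ\varphi$ almost surely lies in the uniform closure of $\cF$ when $w\ge C(d+m)$.
\end{proof}

\begin{remark}
If the output weights are trained as well, they can invert the last frame. Proposition \ref{prop:program} then gives (i)--(iii) at width $C(d+m)$.
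\end{remark}

\begin{remark}
Two questions are not settled here. For density in $C(K,\R^m)$ with no condition on the Lipschitz constants, Theorem \ref{thm:main} gives the order of the minimum width when $\min\{d,m\}^{3/2}=O(d+m)$, while for $d=m$ it only places it between $cd$ and $Cd^{3/2}$. Also, our polynomial bound on the depth requires width $Cn^{3/2}$, and we do not know whether polynomial depth is possible at linear width.
\end{remark}

\end{document}
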